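# Mode locking and chaos in the optimal Kalman–Lévy weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Lévy filter weights forecasts against observations so as to minimize the amplitude of the power law tail of the error. It does so one step at a time, within a recursion of prescribed form. Here we optimize over all linear filters and ask how the optimal weight of an observation depends on its age. We treat stable time-invariant systems whose independent noises share an exponent $\mu>1$, $\mu\ne2$.

For controllable two-state systems with a nonzero sensor and dynamics of positive determinant, the weights have a frequency that is independent of the quantity estimated. We prove that this frequency mode-locks: along any path of such systems, it has a plateau at every reduced fraction of denominator at least three that it crosses. For a damped oscillator it is a devil's staircase in the natural frequency. In this two-state class, some nonzero linear function of the state has a finite-dimensional optimal filter if and only if the frequency is rational. With three states, we construct an open set of systems in which every sequence of signs is realized by the optimal weights of some linear function of the state. The staircase and the chaos disappear at $\mu=2$.

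## 1. Introduction and Motivation

The steady-state Kalman filter has two properties that are easy to conflate:

- its gain is the best choice within a recursion that mixes a forecast with an observation;
- the resulting estimate is the best linear function of all past observations.

Because of the second property, the optimal weights of past observations are sums of damped exponentials and sinusoids, possibly with polynomial factors.

Sornette and Ide [1] extended the gain optimization to noises with power law tails of exponent $\mu$. They replaced the variance by the *scale factor*, the amplitude of the tail of the error. They also showed that, for one state variable, the scale factor obeys a one-dimensional map with an attracting fixed point. We ask what becomes of the second property. What do the weights minimizing the scale factor look like when no recursion is imposed?

This minimization has been studied before. Stuck [2] and Le Breton and Musiela [3] obtained Kalman-type solutions for scalar models with infinite variance. Cline and Brockwell [4] solved the corresponding prediction problem for autoregressive and ARMA(1,1) processes, and indicated numerical methods for higher orders. Related $\ell^p$ problems in function theory have extremals built from signed powers of exponential sums [5], and Cheng, Ross and Seco [6] analyze one such problem through a dynamical system. These works do not address the long-range dynamics of multivariate filter weights.

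The weights decay exponentially and solve a strictly convex problem, so one might expect them to be simple. We find the following, for every $\mu>1$ other than $2$.

1. For stable, controllable two-state systems with a nonzero sensor and positive determinant, the frequency of the weights locks at every reduced fraction of denominator at least three that it crosses (Theorem 1).
2. In the same class, a finite recursion is optimal for some nonzero linear function of the state exactly when that frequency is rational (Theorem 2).
3. On an open set of three-state systems, the signs of the weights realize all binary sequences as the estimated quantity varies (Theorem 3).

To our knowledge, these phenomena have not been identified in linear filtering. Mode locking itself is classical for circle maps [7, 8], and we use the standard mechanism by which plateaus form. The work lies in proving that a map defined only through an infinite-horizon optimization is nondegenerate at every resonance of order at least three. Chaotic optimal policies are known in economics [9], and we borrow from that setting the idea of perturbing a one-step problem. Staircases also occur in the scheduling of costly Kalman observations [10], where they come from discrete decisions. There are no discrete decisions here.

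Section 2 reduces the optimal filter to the iteration of a map and recovers the univariate solution. Section 3 treats two state variables and Section 4 treats three. Two proofs are placed in appendices.

## 2. The optimal linear filter

### 2.1 Formulation of the problem

Consider the stationary solution of

$$x_k=Mx_{k-1}+G\omega_k,\qquad y_k=Hx_k+\epsilon_k, \tag{1}$$

with $x_k\in\mathbb R^N$, $\omega_k\in\mathbb R^m$ and $y_k\in\mathbb R^L$. Throughout, $M$ is *stable*: its spectral radius is less than one. The components of all the noises are independent copies of a symmetric variable with a power law tail of exponent $\mu>1$ and unit scale factor. Other noise amplitudes are absorbed in $G$ and $H$. The rows $h_1,\dots,h_L$ of $H$ are the *sensors*. The system is *controllable* if $G^T(M^T)^ja=0$ for $0\le j<N$ forces $a=0$.

We write $|v|_\mu^\mu=\sum_i|v_i|^\mu$ and $r=1/(\mu-1)$. As in [1], $s^{[\beta]}=\operatorname{sign}(s)|s|^\beta$, applied componentwise to vectors.

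Fix a *target* $c\in\mathbb R^N$ and estimate $c\cdot x_k$ by $\hat z_k=\sum_{j\ge0}u_j\cdot y_{k-j}$. Define

$$a_0=c-H^Tu_0,\qquad a_j=M^Ta_{j-1}-H^Tu_j. \tag{2}$$

Repeated substitution of (1) gives

$$c\cdot x_k-\hat z_k=\sum_{j\ge0}\big[(G^Ta_j)\cdot\omega_{k-j}-u_j\cdot\epsilon_{k-j}\big].$$

A combination of our noises with absolutely summable coefficients $w_i$ has scale factor $\sum|w_i|^\mu$ [4, 11]. The scale factor of the error is therefore

$$C(c,u)=\sum_{j\ge0}\big(|G^Ta_j|_\mu^\mu+|u_j|_\mu^\mu\big). \tag{3}$$

The *optimal weights* minimize (3) over $u\in\ell^\mu$. For controllable systems they turn out to be absolutely summable. The objective of [1], the trace of the tail-covariance, is the sum of (3) over the coordinate targets.

We call a filter *recursive of order at most $n$* if there are scalars $\gamma_0,\dots,\gamma_n$, not all zero, such that

$$\gamma_0u_j+\dots+\gamma_nu_{j+n}=0\qquad(j\ge0). \tag{4}$$

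By the Cayley–Hamilton theorem, this includes every time-invariant linear filter with $n$ internal variables. In particular, the Kalman–Lévy recursion with any constant gain has order at most $N$.

### 2.2 Solution

The analysis and forecast scale factors become functions on $\mathbb R^N$:

$$B^{\rm a}(c)=\min_uC(c,u),\qquad B^{\rm f}(a)=|G^Ta|_\mu^\mu+B^{\rm a}(M^Ta). \tag{5}$$

Separating the first weight from the others gives

$$B^{\rm a}(c)=\min_{v\in\mathbb R^L}\big[|v|_\mu^\mu+B^{\rm f}(c-H^Tv)\big]. \tag{6}$$

We call a map $A$ *homogeneous* if $A(tc)=tA(c)$ for all real $t$. The following facts are routine convex dynamic programming and are proved in Appendix A.

**Proposition.** *Let $M$ be stable and $\mu>1$.*

*(a) The minimizer $u(c)$ exists, is unique, and is continuous in $(c,M,G,H)$. The functions $B^{\rm a}$ and $B^{\rm f}$ are $C^1$ and are $\mu$-th powers of seminorms.*

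*(b) Put $A(c)=c-H^Tu_0(c)$ and $\Phi(a)=A(M^Ta)$. Then $\nabla B^{\rm a}=\nabla B^{\rm f}\circ A$, and the optimal sequences satisfy*

$$a_0=A(c),\qquad a_{j+1}=\Phi(a_j),\qquad \mu\,u_j^{[\mu-1]}=H\nabla B^{\rm f}(a_j). \tag{7}$$

*(c) One has $A=A_1\circ\dots\circ A_L$, where each $A_l$ is a homogeneous orientation-preserving homeomorphism. If $h_l=0$, it is the identity. Otherwise it maps every line parallel to $h_l$ onto itself by an increasing 1-Lipschitz map. Moreover,*

$$A_1^{-1}(a)=a+\big(h_1\cdot\nabla B^{\rm f}(a)/\mu\big)^{[r]}h_1. \tag{8}$$

*(d) The system is controllable if and only if $B^{\rm f}>0$ away from the origin. In that case $\nabla B^{\rm f}$ is a bijection that permutes the lines through the origin, and $a_j$ and $u_j$ decay exponentially.*

The weights are thus read off an orbit of $\Phi$, with the age of the observation playing the role of time.

### 2.3 Special cases

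For $\mu=2$, equations (5) and (6) are the Riccati equation and $\Phi$ is linear. Every optimal filter is recursive of order at most $N$.

For $N=L=1$ and $H\neq0$, homogeneity gives $B^{\rm f}(a)=\bar B^{\rm f}|a|^\mu$ and $u_0(c)=Kc$, with

$$K=\frac{H^{-1}}{1+(|H|^\mu\bar B^{\rm f})^{-r}}.$$

This is the stationary gain of [1], and the weights form a geometric sequence.

## 3. Two state variables: mode locking

### 3.1 The circle map

Let $N=2$, and fix $m$ and $L$. Denote by $\mathcal S$ the open set of controllable systems with $M$ stable, $\det M>0$ and $H\ne0$.

On $\mathcal S$, the map $\Phi$ is a homogeneous orientation-preserving homeomorphism of the plane. It induces a homeomorphism $F$ of the circle of lines $[a]=\mathbb Ra$. Identify the plane with $\mathbb C$ and write

$$\Phi(e^{i\pi s})=|\Phi(e^{i\pi s})|\,e^{i\pi f(s)}.$$

The continuous lift $f$ is increasing, satisfies $f(s+1)=f(s)+1$, and is determined up to an even integer.

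We use the following standard facts [7, Ch. 11]. There is a number $\tau$ with $f^n(s)=s+n\tau+O(1)$ for every $s$. It depends continuously on $f$ in the uniform topology. It equals $p/q$ exactly when $f^q(s)-s-p$ has a zero. We define the *frequency of the filter* by

$$\nu=\operatorname{dist}(\tau,2\mathbb Z)\in[0,1].$$

By the Proposition, $\nu$ is continuous on $\mathcal S$.

When $0<\nu<1$, this number is directly visible in the weights. Choose the lift with $\tau=\pm\nu$. Every step then moves $s$ in the same direction, by an amount strictly between $0$ and $1$. By (7) and (d), the weight of a nonzero sensor changes sign exactly when $a_j$ crosses one fixed line. Hence, for any nonzero target, the first $n$ weights of that sensor have $n\nu+O(1)$ sign changes, zeros being deleted.

Measure the distance between two lines by $|\det(a,a')|/(|a||a'|)$. If $h_l\ne0$, take $e$ not parallel to $h_l$ and write $A_l(e+th_l)=e+\varphi(t)h_l$. Since $\varphi$ is 1-Lipschitz, homogeneity and continuity give $|\det(A_la,A_la')|\le|\det(a,a')|$ for all $a,a'$. Consequently,

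$$|\det(\Phi a,\Phi a')|\le\det M\;|\det(a,a')|. \tag{9}$$

The ratios $|A_la|/|a|$ are bounded away from zero. Each $A_l$ therefore acts on lines as a Lipschitz map, and $F$ is Lipschitz.

### 3.2 Properties of the inverse map

The inverse of $F$ behaves differently. This is where $\mu\ne2$ enters.

**Lemma.** *Let $\mu>1$, $\mu\ne2$, and let the system belong to $\mathcal S$. If $F^{-1}$ is Lipschitz, then $F$ has a point of period one or two. In particular, $\nu\in\{0,\frac12,1\}$.*

*Proof.* Number the sensors so that $h=h_1\ne0$, and choose a nonzero column $g$ of $G$. Put $\psi(a)=h\cdot\nabla B^{\rm f}(a)$. By (d), the zero set of $\psi$ is a line $Z$. It differs from $[h]$, since $\psi(h)=\mu B^{\rm f}(h)>0$.

The identity $A_1^{-1}=A_2\circ\dots\circ A_L\circ M^T\circ\Phi^{-1}$ shows that $A_1^{-1}$ is Lipschitz on lines. Applying this to $[a]$ and $[a+th]$ and using (8), we obtain

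$$\psi(a+th)^{[r]}-\psi(a)^{[r]}=O(t)\qquad(t\to0,\ a\notin[h]). \tag{10}$$

We compare (10) with the curvature of the cost along an orbit. For a differentiable convex function $B$, let

$$D_B(a',a)=B(a')-B(a)-\nabla B(a)\cdot(a'-a)\ge0.$$

Write $D$ for $D_{B^{\rm f}}$, and $d$ for the same quantity formed from the scalar function $|s|^\mu$. Equation (5) gives

$$D(a',a)\ge d(g\cdot a',g\cdot a)+D_{B^{\rm a}}(M^Ta',M^Ta).$$

Let $v,v'$ be the minimizers in (6) for $c,c'$. The gradient identities in (b) give

$$D_{B^{\rm a}}(c',c)=\sum_l d(v'_l,v_l)+D(Ac',Ac).$$

Combining the last two formulas, for every $j\ge0$,

$$D(a',a)\ \ge\ D(\Phi^ja',\Phi^ja)\ \ge\ d(g\cdot\Phi^ja',\,g\cdot\Phi^ja). \tag{11}$$

We also have

$$D(a+th,a)=\int_0^t\big[\psi(a+t'h)-\psi(a)\big]\,dt'. \tag{12}$$

Finally, $F^{-j}$ is Lipschitz. For fixed $j$ and $a\notin[h]$, there is thus $\gamma>0$ such that

$$|\det(\Phi^j(a+th),\Phi^ja)|\ge\gamma|t|\qquad\text{for small }t. \tag{13}$$

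**Case $\mu<2$.** Suppose that $a\notin Z\cup[h]$ and that $g\cdot\Phi^ja=0$ for some $j\ge0$. Since $\psi(a)\ne0$, equations (10) and (12) give $D(a+th,a)=O(t^2)$. Since $d(s,0)=|s|^\mu$, inequality (11) yields

$$|g\cdot\Phi^j(a+th)|^\mu=O(t^2).$$

But $\Phi^ja$ spans $g^\perp$, so (13) bounds the left side below by a positive multiple of $|t|^\mu$. This is impossible for $\mu<2$.

The whole backward orbit of the line $g^\perp$ therefore lies in $\{Z,[h]\}$. As $F$ is a bijection, this orbit has period one or two.

**Case $\mu>2$.** Take $a\in Z\setminus\{0\}$. Equation (10) gives $\psi(a+th)=O(|t|^{\mu-1})$, so $D(a+th,a)=o(t^2)$ by (12). Fix $j\ge0$, and put $b=\Phi^ja$ and $\delta=\Phi^j(a+th)-b$. Then $\delta\to0$ as $t\to0$, and by (13), $|\delta|$ is at least a positive multiple of $|t|$. Inequality (11) gives

$$D(b+\delta,b)=o(|\delta|^2),\qquad d(g\cdot b+g\cdot\delta,\,g\cdot b)=o(|\delta|^2). \tag{14}$$

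For fixed $s\ne0$ and small $\eta$, the quantity $d(s+\eta,s)$ is at least a positive multiple of $\eta^2$. Thus either $g\cdot b=0$ or $g\cdot\delta=o(|\delta|)$.

Now write $B^{\rm f}=\|\cdot\|^\mu$, and let $e$ be the gradient of this norm at $b$. It is a nonzero multiple of $\nabla B^{\rm f}(b)$. Convexity gives $\|b+\delta\|\ge\|b\|+e\cdot\delta$, and so, for small $\delta$,

$$D(b+\delta,b)\ge d(\|b\|+e\cdot\delta,\|b\|).$$

By (14), $e\cdot\delta=o(|\delta|)$. In the plane, $g\cdot\delta$ and $e\cdot\delta$ can both be $o(|\delta|)$ only if $g$ and $e$ are parallel.

The whole forward orbit of $Z$ therefore lies in the pair of lines $g^\perp$ and $(\nabla B^{\rm f})^{-1}[g]$. It has period one or two. ∎

### 3.3 The staircase

**Theorem 1.** *Let $\mu>1$, $\mu\ne2$.*

*(i) Let $p/q$ be a reduced fraction with $q\ge3$, lying strictly between the values of $\nu$ at the ends of a continuous path in $\mathcal S$. Then the path meets an open subset of $\mathcal S$ on which $\nu=p/q$.*

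*(ii) The function $\nu$ is locally constant on an open dense subset of $\mathcal S$.*

*(iii) Fix $G\ne0$, $H\ne0$ and $0<\rho<1$. Let $M=\rho R_\theta$, where $R_\theta$ is the rotation through $\theta$. Then $\theta\mapsto\nu$ maps $[0,\pi]$ continuously onto $[0,1]$. It is locally constant on an open dense set, and it has a plateau at every rational in $(0,1)$ except possibly $\frac12$.*

*Proof.* (i) Choose lifts $f_t$ continuously along the path. Some number $p'/q\equiv\pm p/q\pmod2$ lies strictly between the end values of $\tau$. Put

$$\Delta_t(s)=f_t^q(s)-s-p',\qquad U_\pm=\{t:\ \pm\Delta_t(s)>0\text{ for some }s\}.$$

Both sets are open, and each contains an end of the path.

If $\Delta_t$ vanished identically, then $F^{-1}=F^{q-1}$ would be Lipschitz while $\nu=p/q$. The Lemma excludes this. Hence $U_+$ and $U_-$ cover the parameter interval, and by connectedness they intersect.

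At a common point, $\Delta_t$ takes both signs. It continues to do so for all nearby systems, which therefore have $\nu=p/q$.

(ii) On any ball contained in $\mathcal S$, either $\nu$ is constant or (i) applies to a segment in that ball.

(iii) For $0<\theta<\pi$, the matrix $M$ has no real eigenvector, so the system is controllable and belongs to $\mathcal S$. The definition and continuity of $\nu$ use only parts (a)–(c) of the Proposition, so they extend to $\theta=0$ and $\theta=\pi$. There, $\Phi=\rho A$ and $\Phi=-\rho A$ respectively.

We claim that $A$ preserves a ray. If $B^{\rm f}(a)=0$ for some $a\ne0$, then $Aa=a$ by (6). Otherwise (d) applies, and $B^{\rm a}\ge B^{\rm f}\circ A>0$ away from the origin. Let $a$ maximize $B^{\rm f}/B^{\rm a}$, with maximum $\kappa>0$. Then

$$\nabla B^{\rm f}(a)=\kappa\nabla B^{\rm a}(a)=\nabla B^{\rm f}(\kappa^rAa),$$

so $a=\kappa^rAa$. This proves the claim.

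It follows that $\nu(0)=0$ and $\nu(\pi)=1$. The remaining assertions follow by applying (i) to subintervals of $(0,\pi)$. ∎

For comparison, take $\mu=2$ in (iii). The stabilizing Riccati solution is analytic in $\theta\in(0,\pi)$, and so is the nonconstant function $\operatorname{tr}\Phi/(2\sqrt{\det\Phi})$. This function equals $\cos\pi\nu$ whenever $0<\nu<1$. The Gaussian filter thus has no plateau at a height in $(0,1)$. An arbitrarily small change of exponent opens all the plateaus of (iii).

Our argument cannot cover $\frac12$. For $G=I$, $H=(1,0)$ and $\theta=\pi/2$, the cost (3) splits into two scalar problems, one for even lags and one for odd lags. The map $\Phi$ is then linear and antidiagonal, and $F^2$ is the identity.

### 3.4 When is the optimal filter recursive?

**Theorem 2.** *Let $\mu>1$, $\mu\ne2$, and let the system belong to $\mathcal S$.*

*(i) If $\nu=p/q$, some nonzero target has an optimal filter of the form*

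$$\hat z_k=\kappa\,\hat z_{k-q}+\sum_{j=0}^{q-1}u_j\cdot y_{k-j},\qquad|\kappa|<1.$$

*(ii) If $\nu$ is irrational, no nonzero target has a recursive optimal filter. Moreover, for each $n$, the system has a neighborhood in which no nonzero target has an optimal filter of order at most $n$.*

*Proof of (i).* The map $F^q$ fixes a line, so $\Phi^qa=\kappa a$ for some $a\ne0$. Exponential decay gives $|\kappa|<1$. For the target $c=A^{-1}a$, equation (7) and homogeneity give $u_{j+q}=\kappa u_j$. ∎

Part (ii) is proved in Appendix B. It does not follow from aperiodicity alone, because a damped sinusoid of irrational frequency is recursive of order two.

By Theorem 1(iii), every such oscillator family contains uncountably many systems of type (ii). For these systems, every stable time-invariant finite-dimensional linear filter is strictly suboptimal for every nonzero target.

## 4. Three state variables: chaos

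### 4.1 Problem

For a system in $\mathcal S$ with one sensor, each $u_j(c)$ vanishes on a single line. The first $n$ weights can therefore display at most $2n$ patterns of nonzero signs as the target varies. One more state variable removes every such restriction.

**Theorem 3.** *For each $\mu>1$, $\mu\ne2$, there is a nonempty open set of stable controllable systems with $N=m=3$ and $L=1$ that have the following property. For every $\sigma\in\{-1,+1\}^{\mathbb N}$, there is a target whose optimal weights satisfy*

$$\operatorname{sign}u_j=\sigma_j\qquad\text{for all }j\ge0.$$

*If $\sigma$ contains every finite word, this optimal filter is not recursive.*

### 4.2 Definition of the model

Take $G=I$ and $H=(1,1,0)$. Use coordinates $(s,t,w)$ defined by

$$c=(s+t,\ s-t,\ s+w).$$

First let $M=0$ and $s=1$. The optimal first weight is

$$\phi(t)=\arg\min_u\big(|u|^\mu+|1+t-u|^\mu+|1-t-u|^\mu\big).$$

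This function is continuous and even. It is positive on $[-1,1]$, because the derivative of the objective at $u=0$ is negative there. Direct differentiation gives

$$\phi(0)=\frac{2^r}{1+2^r},\qquad\phi(\pm1)=\frac2{1+2^r}.$$

These values differ exactly when $\mu\ne2$. We can then choose $\alpha,\beta$ with

$$\alpha\phi(0)+\beta=2,\qquad\alpha\phi(1)+\beta=-2.$$

For instance, $\mu=3/2$ gives $\alpha=10$ and $\beta=-6$.

Let $P$ be the linear map sending $b=(b_1,b_2,b_3)$ to the vector with coordinates

$$s'=\frac{b_1-b_2}2,\qquad t'=\alpha\Big(b_3-\frac{b_1+b_2}2\Big)+\beta b_3,\qquad w'=0.$$

Our systems are those close to $(M,G,H)=(\varepsilon P^T,I,H)$, for a small fixed $\varepsilon>0$. They are stable and controllable.

### 4.3 Solution

*Proof of Theorem 3.* At $M=0$ and $s=1$, the vector $PA(c)$ has coordinates

$$s'=t,\qquad t'=\alpha\phi(t)+\beta+(\alpha+\beta)w,\qquad w'=0.$$

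Choose $0<\delta<\frac12$ with $|\alpha+\beta|\delta<\frac14$ and $\alpha\phi(\delta)+\beta>\frac32$. Define

$$\mathcal R=\{s=1,\ |t|\le1,\ |w|\le\delta\},\qquad\mathcal R_\pm=\mathcal R\cap\{\pm t\ge\delta\}.$$

The following properties hold:

1. $u_0>0$ on $\mathcal R$;
2. $\pm s'>0$ and $|w'|<\delta|s'|$ on $\mathcal R_\pm$;
3. $t'>|s'|$ on the edges $|t|=\delta$, and $t'<-|s'|$ on the edges $|t|=1$.

These are strict inequalities on compact sets. By part (a) of the Proposition, they persist when $u_0$ and $A$ are computed for $M=\varepsilon P^T$ with $\varepsilon$ small. Properties 2 and 3 are unchanged when the image is multiplied by $\varepsilon$, so they hold for $\Psi(c)=M^TA(c)$. By continuity again, all three hold for $\Psi$ on a neighborhood of this system. Fix any system in that neighborhood. By (7), its weights are $u_j=u_0(c_j)$, where $c_j=\Psi^jc$.

Call a path in $\mathcal R$ a *crossing* if it joins the sides $t=-1$ and $t=1$. For either sign, a crossing contains a subpath in $\mathcal R_\pm$ joining the edges $|t|=\delta$ and $|t|=1$. Apply $\Psi$ to this subpath and divide by $s'$. By properties 2 and 3, the resulting path stays in $\{s=1,\ |w|<\delta\}$ and joins the regions $t>1$ and $t<-1$. It thus contains a crossing. By homogeneity, this step multiplies the sign of the coordinate $s$ by the chosen sign.

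We may assume $\sigma_0=+1$, since replacing $c$ by $-c$ reverses all the signs. Start with the crossing $c(t)=(1+t,1-t,1)$, $t\in I_0=[-1,1]$. At step $n$, choose the sign $\sigma_n\sigma_{n+1}$. We obtain nested nonempty closed intervals $I_n$ on which $c_n/s(c_n)$ traces a crossing and

$$c_j/s(c_j)\in\mathcal R,\qquad\operatorname{sign}s(c_j)=\sigma_j\qquad(j\le n).$$

For $t\in\bigcap_nI_n$, property 1 gives $\operatorname{sign}u_j=\sigma_j$ for every $j$.

Finally, a relation (4) forbids any word of $n+1$ signs that agrees with $\operatorname{sign}\gamma_i$ wherever $\gamma_i\ne0$. A filter displaying every finite word is therefore not recursive. ∎

For $\mu=2$, the weights of all targets obey one common relation of order three, so some word of length four never occurs.

## 5. Conclusion

For $\mu>1$, $\mu\ne2$, the optimal linear weights of a stable system follow the familiar progression of low-dimensional dynamics. They are geometric for one state variable, they mode-lock in the two-state class $\mathcal S$, and they can be chaotic for three state variables. In $\mathcal S$, the rationality of the frequency decides whether any nonzero target has a finite-dimensional optimal filter.

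These results concern the exact optimum among linear filters. The weights decay exponentially, so truncations approximate them well, and we have not bounded from below the loss incurred by a short recursion. We have also not shown that the staircase is monotone, or that all its plateaus are rational. For suitable families of critical circle maps, the rational plateaus fill a set of full measure [8]. Whether the same holds for the optimal filter is left open.

## Appendix A. Proof of the Proposition

**(a)** Since $M$ is stable, the map $(c,u)\mapsto(G^Ta_j,u_j)_{j\ge0}$ is bounded and linear into $\ell^\mu$. It depends continuously on the system in operator norm. For fixed $c$, its image is a closed affine subspace parametrized by $u$. Uniform convexity of $\ell^\mu$ gives a unique point of least norm, to which every minimizing sequence converges.

When targets and systems converge, their minimizers are bounded and form a minimizing sequence for the limiting problem. This proves continuity.

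The function $(B^{\rm a})^{1/\mu}$ is a quotient seminorm, and $(B^{\rm f})^{1/\mu}$ is a seminorm by (5). At each $c$, the convex function $B^{\rm a}$ is touched from above by the differentiable function $C(\cdot,u(c))$. It is therefore differentiable, and hence $C^1$. So is $B^{\rm f}$.

**(b)** By uniqueness, the tail $(u_1,u_2,\dots)$ is the optimal sequence for the target $M^Ta_0$. This gives the iteration in (7). The formula for $u_j$ is the first-order condition in (6). The function $c'\mapsto|u_0(c)|_\mu^\mu+B^{\rm f}(c'-H^Tu_0(c))$ touches $B^{\rm a}$ from above at $c$, which gives the gradient identity.

**(c)** Perform the minimization (6) one sensor at a time. Set $B_0=B^{\rm f}$ and

$$B_l(c)=\min_s\big[|s|^\mu+B_{l-1}(c-sh_l)\big].$$

Each $B_l$ is convex, even and homogeneous of degree $\mu$. It is $C^1$ by the touching argument. Let $A_l(c)=c-sh_l$ at the unique minimizer. Then $B_L=B^{\rm a}$ and $A=A_1\circ\dots\circ A_L$.

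The first-order condition says that $a=A_l(c)$ exactly when

$$c=a+\big(h_l\cdot\nabla B_{l-1}(a)/\mu\big)^{[r]}h_l.$$

On each line parallel to $h_l$, this map is the identity plus a continuous nondecreasing function. Its inverse on that line is thus increasing and 1-Lipschitz. On $\mathbb R^N$ it is a continuous homogeneous bijection, hence a homeomorphism. Scaling the correction term down to zero gives an isotopy to the identity.

**(d)** By (3) and (5), $B^{\rm f}(a)=0$ exactly when $G^T(M^T)^ja=0$ for all $j\ge0$. This proves the first assertion.

Assume controllability. The coefficients $(G^Ta_j)_{j\ge0}$ and $(u_j)_{j\ge1}$ then determine $a_0$. Distinct values of $a_0$ have distinct optimal coefficient sequences, so $B^{\rm f}$ is strictly convex. It is also superlinear, so its gradient is bijective. The gradient permutes lines because $\nabla B^{\rm f}(ta)=t^{[\mu-1]}\nabla B^{\rm f}(a)$.

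Along an optimal orbit,

$$B^{\rm f}(a_j)-B^{\rm f}(a_{j+N})=\sum_{i=j}^{j+N-1}\big(|G^Ta_i|_\mu^\mu+|u_{i+1}|_\mu^\mu\big).$$

The vectors on the right are an injective linear function of $(a_j,u_{j+1},\dots,u_{j+N})$. The right side is therefore at least $\gamma B^{\rm f}(a_j)$ for a fixed $\gamma>0$. Exponential decay follows. ∎

## Appendix B. Proof of Theorem 2(ii)

Suppose the optimal weights of some $c\ne0$ satisfy (4). We show that $F$ has a periodic point, so that $\nu$ is rational.

By (2), for large $j$ we have $a_j=\sum_\zeta P_\zeta(j)\zeta^j$, a finite sum over distinct nonzero $\zeta$ with nonzero vector polynomials $P_\zeta$. The sum is not empty, since $a_j\ne0$. Let $\Lambda$ be the largest modulus present, and let $k$ be the largest degree among the terms of that modulus. Collect in a point $\vartheta$ of a torus the arguments of the $\zeta$ with this modulus and degree. Then

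$$a_j=j^k\Lambda^j\big(T(j\vartheta)+o(1)\big),$$

where $T$ is an $\mathbb R^2$-valued trigonometric polynomial. By the independence of distinct exponentials, $T(j\vartheta)$ is not identically zero.

Let $\Gamma$ be the closure of $\{j\vartheta:j\ge0\}$. It is a compact subgroup of the torus, with finitely many components, and every forward orbit of $z\mapsto z+\vartheta$ is dense in it. Divide $a_{j+1}=\Phi(a_j)$ by $j^k\Lambda^j$, and let $j\to\infty$ with $j\vartheta\to z$. This gives

$$\Phi(T(z))=\Lambda\,T(z+\vartheta)\qquad(z\in\Gamma). \tag{15}$$

A zero of $T$ would propagate along a dense orbit. Hence $T$ vanishes nowhere on $\Gamma$.

For $\xi$ tangent to $\Gamma$, put $J_\xi=\det(T,\partial_\xi T)$. Apply (9) to $T(z)$ and $T(z+t\xi)$, divide by $|t|$, and let $t\to0$. By (15),

$$\Lambda^2|J_\xi(z+\vartheta)|\le\det M\;|J_\xi(z)|.$$

Zeros of $J_\xi$ also propagate, so each $J_\xi$ vanishes either everywhere or nowhere on $\Gamma$. There are two cases.

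- *Every $J_\xi$ vanishes.* The line $[T(z)]$ is then constant on each component of $\Gamma$. By (15), these finitely many lines form an $F$-invariant set, so $F$ has a periodic point.
- *Some $J_\xi$ vanishes nowhere.* Let $\pi s_0(t)$ and $\pi s_1(t)$ be continuous arguments of $T(t\xi)$ and $T(\vartheta+t\xi)$. Their derivatives are values of $J_\xi/|T|^2$, whose modulus is bounded above and away from zero by compactness. Thus $s_0$ and $s_1$ are bi-Lipschitz bijections of $\mathbb R$. By (15), $f\circ s_0-s_1$ is constant. Hence $F^{-1}$ is Lipschitz, and the Lemma gives a periodic point.

This proves the first assertion.

For the second, suppose that systems converging to the given one have unit targets whose optimal weights satisfy (4) with a fixed $n$. Normalize each vector $(\gamma_0,\dots,\gamma_n)$ to unit length, and pass to a subsequence along which these vectors and the targets converge. By continuity of the weights, (4) holds for a unit target of the limiting system. This contradicts the first assertion. ∎
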